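# Mediated Spillover Effects in Networks: Cross-World Couplings and a Sharp Threshold for Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting a spillover effect into direct and mediated parts requires two treatment assignments, one acting on the outcome and one generating the mediators. An exposure mapping fixes the law of each but not their joint law. We ask which joint law makes the two parts estimable when outcomes depend arbitrarily on neighbors' treatments and mediators. The independent coupling of Wu and Xiao (2026) can rule out uniformly consistent estimation once degrees grow faster than $\log n$. We show that every exposure mapping with overlap admits a coupling whose weights have an $\alpha$th moment bounded independently of the degree, for $1<\alpha\le2$ and $\alpha(\alpha-1)\lambda<1$. Here $\lambda$ measures how strongly treatment moves the mediator. The condition is sharp. For threshold exposures we find the best minimax exponent over all couplings and attain it with an explicit monotone coupling. In the symmetric binary model, the mediated spillover has the same exponent as the total spillover exactly when the squared treatment–mediator correlation is at most $1/5$. A correctly specified exposure mapping moves this boundary to $1/2$. The main tool is a Rényi version of Talagrand's convex distance inequality.

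## 1 Introduction

Natural direct and indirect effects compare outcomes in which the treatment is taken from one world and the mediator from another (Robins and Greenland, 1992; Pearl, 2001). Under interference, each world is a treatment vector for the whole network. Earlier work handles this through group randomization (VanderWeele et al., 2013) or through exposure mappings assumed to describe the true mechanism (Kundu and Song, 2024).

Wu and Xiao (2026) drop that assumption. Following Sävje (2024), they let the exposure mapping define the estimand and leave the outcome function unrestricted. Their spillover natural effects draw one assignment given each of two exposure levels, and draw the two independently. They note that the resulting score involves the entire mediator vector and needs further structure to be usable.

Their formulation contains a choice that does not arise when the mapping is correctly specified. The two assignments can be coupled in many ways, and the estimand depends on the coupling. This paper asks: **is there always a coupling under which the mediated part of a spillover can be estimated as well as the spillover itself?**

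There is reason for doubt. Moving a typical individual with $k$ neighbors across a majority threshold changes about $\sqrt k$ treatments. Each change contributes a mediator likelihood ratio, which suggests weights with variance exponential in $\sqrt k$. Overlap is also known to be restrictive in high dimensions (D'Amour et al., 2021). We find that the degree can nevertheless be removed from the weights, for every exposure mapping, provided that treatment does not move the mediator too strongly.

Couplings have been used to define stochastic interventions (Levis et al., 2024) and to interpret exposure contrasts (Leung, 2024). Díaz and Hejazi (2020) decompose the effect of a stochastic intervention without interference. He and Tchetgen Tchetgen (2026) characterize unbiased weights under arbitrary neighborhood interference, and Kandiros, Harshaw and Sävje (2026) study minimax rates in that setting. Neither concerns mediation. To our knowledge, the best attainable rate over cross-world couplings has not been studied.

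The closest mathematical results are Talagrand's (1995) convex distance inequality and its transport forms (Marton, 1996; Dembo, 1997). These control the *expected* overlap of two random sets of changed coordinates. We need an *exponential moment* of that overlap. Gillott (2026) shows that from most points of the cube, independent flips with square-summable probabilities reach a given large set. This bounds our distance at most points. Our problem requires its moments, the exact threshold, and prescribed marginals on both sides. We borrow Talagrand's induction on coordinates and the duality viewpoint of Gozlan et al. (2017).

We make three contributions. First, we prove a degree-free moment bound for the cross-world weights of an arbitrary exposure mapping, under a sharp condition. Second, we determine the minimax exponent for threshold exposures, optimized over all couplings, and show that the independent coupling has exponent zero. Third, we show that using the mapping only as a definition can cost a power of $n$ for mediated effects, although it leaves the exponent of the total effect unchanged.

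Section 2 sets out the model and estimands. Section 3 constructs the couplings and the estimator, Section 4 gives the rates, and Section 5 works through the symmetric model. Section 6 concludes. Proofs are in the appendices.

## 2 Problem Setup

### 2.1 Notation and the Network Mediation Model

We use the model of Wu and Xiao (2026). The covariates and the network are held fixed and suppressed from the notation. Let $\mathcal N(i,r)$ be the set of individuals within distance $r$ of $i$, and let $n(i,r)$ be its size. Treatments and mediators are binary, with
$$
D_i=h_n(i,\nu_i),\qquad M_i(d_i)=g_n(i,d_i,\omega_i),\qquad Y_i(\boldsymbol d,\boldsymbol m)=f_n(i,\boldsymbol d,\boldsymbol m,\boldsymbol\varepsilon).
$$
We observe $D_i$, $M_i=M_i(D_i)$ and $Y_i=Y_i(\boldsymbol D,\boldsymbol M)$. Write $p_j(e)=\mathrm P(D_j=e)$ and $q_j(m\mid e)=\mathrm P(M_j(e)=m)$, all assumed positive. The $p_j$ are known, as in an experiment.

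Fix an own treatment $d$ and two levels $t,t^*$ of an exposure mapping $T_i=T_i(\boldsymbol D_{-i})$.

**Assumption 1 (Independence).** The $3n$ errors $\varepsilon_j,\omega_j,\nu_j$ are mutually independent.

**Assumption 2 (Locality and overlap).** $T_i$ depends only on the treatments in $N_i=\mathcal N(i,K)\setminus\{i\}$. The probabilities $p_i(d)$, $\mathrm P(T_i=t)$ and $\mathrm P(T_i=t^*)$ are at least $\pi>0$.

Assumption 1 implies the usual ignorability and cross-world conditions. Assumption 2 restricts neither the form of $T_i$ nor the size $k_i=|N_i|$, and it asks for no joint overlap of the neighbors' mediators.

Define the mediator likelihood ratio and its conditional variance by
$$
\ell_j=\frac{q_j(M_j\mid 1-D_j)}{q_j(M_j\mid D_j)},\qquad
\chi_j^2(e)=\mathrm{Var}(\ell_j\mid D_j=e)=\frac{\{q_j(1\mid1)-q_j(1\mid0)\}^2}{q_j(1\mid e)\,q_j(0\mid e)} .
$$

**Assumption 3 (Mediator strength).** For some $\lambda>0$, $\;p_j(1-e)\chi_j^2(e)\le\lambda$ for all $j$ and $e$.

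This condition concerns one individual at a time and does not involve outcomes.

### 2.2 Causal Estimands

Let $\bar Y(t)=n^{-1}\sum_i\mathrm E(Y_i\mid D_i=d,T_i=t)$. The total spillover effect is $\bar Y(t)-\bar Y(t^*)$.

A *coupling* $\Gamma_i$ is a law for $(\boldsymbol d_{-i},\boldsymbol d^*_{-i})$ whose marginals are the laws of $\boldsymbol D_{-i}$ given $T_i=t$ and given $T_i=t^*$. Put
$$
\theta_\Gamma=\frac1n\sum_i\sum_{\boldsymbol d_{-i},\boldsymbol d^*_{-i}}\Gamma_i(\boldsymbol d_{-i},\boldsymbol d^*_{-i})\,
\mathrm E\,Y_i\big(d,\boldsymbol d_{-i},M_i(d),\boldsymbol M_{-i}(\boldsymbol d^*_{-i})\big).
$$
The spillover natural direct and indirect effects are
$$
SNDE_\Gamma=\theta_\Gamma-\bar Y(t^*),\qquad SNIE_\Gamma=\bar Y(t)-\theta_\Gamma. \tag{1}
$$
For every coupling they sum to the total effect, and each vanishes when its pathway is absent.

Let $\theta^{\rm ind}(t,t^*)$ denote $\theta_\Gamma$ under the independent coupling. The corresponding effects of Wu and Xiao are
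$$
\theta^{\rm ind}(t,t^*)-\theta^{\rm ind}(t^*,t^*)\quad\text{and}\quad\theta^{\rm ind}(t,t)-\theta^{\rm ind}(t,t^*). \tag{2}
$$
If $Y_i$ depends on $\boldsymbol d_{-i}$ only through $T_i$, or is additively separable in $\boldsymbol d_{-i}$ and $\boldsymbol m_{-i}$, then (1) equals (2) for every coupling. Otherwise the coupling is part of the definition of the effect.

### 2.3 Identification of the Causal Estimands

Call a coupling *local* if the two assignments coincide outside $N_i$ and their common part is independent of their restrictions $(x,y)$ to $N_i$. Define
$$
W_i=\frac{\mathbf 1\{T_i=t\}}{\mathrm P(T_i=t)}\sum_y\Gamma_i(y\mid\boldsymbol D_{N_i})\prod_{j\in N_i:\,y_j\ne D_j}\ell_j . \tag{3}
$$

**Theorem 1.** *Under Assumptions 1 and 2, for local couplings,*
$$
\theta_\Gamma=\frac1n\sum_i\mathrm E\left[\frac{\mathbf 1\{D_i=d\}}{p_i(d)}W_iY_i\right].
$$

Each product in (3) may have enormous variance. The weight can still be stable if the coupling averages over sets of changed neighbors that rarely overlap.

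## 3 Estimation

### 3.1 Choice of the Coupling

*Arbitrary exposure mappings.* Our main result is that such a coupling exists for every mapping.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $1<\alpha\le2$, and suppose that*
$$
\alpha(\alpha-1)\lambda<1. \tag{4}
$$
*There is a local coupling, determined by the design, the two exposure events and $(\alpha,\lambda)$, such that*
$$
\mathrm E W_i^\alpha\le C\pi^{-C}
$$
*for every mediator law satisfying Assumption 3. The constant $C$ depends only on $(\alpha,\lambda)$.*

In particular, when $\lambda<1/2$, overlap for the exposure implies bounded variance for the cross-world weight, however many mediators there are. The coupling solves a finite convex program and does not use the true mediator law.

*Count exposures.* Suppose that $p_j(1)=p$ on $N_i$ and that $T_i$ is a function of the number of treated neighbors. Suppose also that every count giving $t$ exceeds every count giving $t^*$. The *quantile coupling* is the following local coupling.

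1. Draw $s$ uniformly on $(0,1)$. Let $u$ and $v$ be the $s$-quantiles of the count given $T_i=t$ and given $T_i=t^*$.
2. Form $x$ by treating $u$ neighbors chosen uniformly.
3. Form $y$ by withdrawing treatment from $u-v$ of them, chosen uniformly.

**Theorem 3.** *In this setting, let Assumptions 1 and 2 hold and let $(1-p)\chi_j^2(1)\le\lambda$ on $N_i$. For every $\alpha\in(1,2]$ satisfying (4), the quantile coupling has $\mathrm EW_i^\alpha\le C(\alpha,\lambda,p,\pi)$.*

This coupling needs no knowledge of $\lambda$. It satisfies $y\le x$, so both effects in (1) average comparisons between ordered assignments, as Leung (2024) requires to exclude sign reversals. Its weight is a linear combination of elementary symmetric polynomials in the $\ell_j$ and takes $O(k_i^2)$ operations to compute.

### 3.2 The Weighted Estimator

Let $\widetilde W_i$ be (3) computed from a positive working mediator law $\widetilde q$. For a radius $r\ge K$, set
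$$
\delta_n=\frac{\max_i n(i,2r)}{n},\qquad
\widehat\theta=\frac1n\sum_i\frac{\mathbf 1\{D_i=d\}}{p_i(d)}\min\{\widetilde W_i,\delta_n^{-1/\alpha}\}\,Y_i .
$$
Taking the two exposure levels equal and $y=x$ gives estimators of $\bar Y(t)$ and $\bar Y(t^*)$. Differences then estimate (1).

## 4 Asymptotic Theory

*Upper bound.* We allow the approximate neighborhood interference of Leung (2022), in the form used by Wu and Xiao.

**Assumption 4.** Outcomes lie in $[0,1]$. There are $Y_i^{(r)}\in[0,1]$, depending only on $(D_j,M_j,\varepsilon_j)_{j\in\mathcal N(i,r)}$, with $\mathrm E(|Y_i-Y_i^{(r)}|\mid\boldsymbol D,\boldsymbol M)\le\gamma_n(r)$.

**Theorem 4.** *Let Assumptions 1, 2 and 4 hold, with local couplings and $1<\alpha\le2$. Suppose that $\widetilde q$ is nonrandom, that $\widetilde W_i^\alpha$ has mean at most $C_0$ under $\widetilde q$, and that*
$$
\eta_n^2:=\max_i\sum_{j\in N_i}\max_e\sum_m\Big(\sqrt{q_j(m\mid e)}-\sqrt{\widetilde q_j(m\mid e)}\Big)^2\le C_0\delta_n .
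$$
*Then $\mathrm E|\widehat\theta-\theta_\Gamma|\le C(C_0,\pi)\{\delta_n^{1-1/\alpha}+\gamma_n(r)\}$.*

Theorems 2 and 3 supply the moment condition. For $\lambda<1/2$ the bound is of order $\sqrt{\delta_n}+\gamma_n(r)$, the same as for the total effect.

The mediator law may be estimated. Suppose that it has a parameter of fixed dimension, that the $\sqrt{q_j}$ are uniformly Lipschitz in this parameter, and that the moment condition holds uniformly near the true value. Following Le Cam, round a $\sqrt n$-consistent estimate to a grid of mesh $n^{-1/2}$. With probability arbitrarily close to one, it lies among boundedly many nonrandom points, each with $\eta_n^2=O(\delta_n)$. A union bound gives the rate of Theorem 4 in probability.

*Lower bounds.* We establish sharpness in a benchmark model.

**Assumption 5.** Assumption 1 holds with uniform $\varepsilon_j$. The laws $p_j(1)=p$ and $q_j=q$ are fixed, with $q(1\mid1)\ne q(1\mid0)$. Further, $K=1$, $(t,t^*)=(1,0)$, and
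$$
T_i=\mathbf 1\Big\{\sum_{j\in N_i}D_j\ge pk_i\Big\},\qquad \frac{\min_ik_i}{\log n}\to\infty,\qquad \max_ik_i=n^{o(1)}.
$$

The network is otherwise arbitrary. In this model put $\lambda=(1-p)\chi^2(1)$ and
$$
\beta(\lambda)=1+\frac\lambda2-\sqrt{\lambda+\frac{\lambda^2}4}.
$$
This is the root in $(0,1)$ of $(1-\beta)^2=\lambda\beta$, and (4) is equivalent to $1-1/\alpha<\beta(\lambda)$.

Let $\mathcal F_n$ contain all outcome models with values in $[0,1]$ in which $Y_i$ depends only on the variables in $\mathcal N(i,1)$. The minimax risk of an estimand $\vartheta$ is $\inf_{\widehat\vartheta}\sup_{\mathcal F_n}\mathrm E|\widehat\vartheta-\vartheta|$, where estimators may use $p$ and $q$.

**Theorem 5.** *Let Assumption 5 hold.*

*(i) For $1<\alpha\le2$, the minimum of $\mathrm EW_i^\alpha$ over local couplings stays bounded as $k_i\to\infty$ if and only if (4) holds.*

*(ii) For every sequence of couplings, local or not, the minimax risks of $SNDE_\Gamma$ and $SNIE_\Gamma$ are at least*
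$$
n^{-\min\{1/2,\ \beta(\lambda)\}+o(1)}.
$$
*The quantile coupling attains this exponent.*

After relabelling treatments if necessary, the present $\lambda$ is the smallest constant in Assumption 3. Theorem 2 is therefore sharp for every such pair $(p,q)$.

The threshold has a simple origin. An excess of $u$ standard deviations in the treated count has probability about $e^{-u^2/2}$. Every coupling must remove this excess, which shifts the mediators of the treated neighbors by $\sqrt\lambda\,u$ standard deviations. That shift costs $e^{\lambda u^2}$ in second moment, so the two factors balance at $\lambda=1/2$. Theorem 2 shows that no other exposure mapping has a worse threshold.

*The independent coupling.* Independent draws change a fixed fraction of the neighbors, with a much more severe consequence.

**Theorem 6.** *Under Assumption 5, the minimax risks of both effects in (2) are bounded away from zero. There are also models in $\mathcal F_n$ in which their sum tends to one while the total effect tends to zero.*

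This does not contradict the limit theorem of Wu and Xiao, which assumes overlap and rate conditions for the high-dimensional nuisance functions. It shows that some restriction beyond bounded outcomes, local interference and exposure overlap is unavoidable for (2).

## 5 The Symmetric Model and the Cost of Misspecification

Take $p=1/2$ and $\mathrm P(M_j=D_j\mid D_j)=(1+\rho)/2$, with $0<\rho<1$. Then $\rho$ is the treatment–mediator correlation and $T_i$ is the majority mapping of Wu and Xiao's simulations. We have
$$
\lambda=\frac{2\rho^2}{1-\rho^2},\qquad \beta(\lambda)=\frac{1-\rho\sqrt{2-\rho^2}}{1-\rho^2}.
$$
The exponent in Theorem 5 equals $1/2$ exactly when $\rho^2\le1/5$.

**Theorem 7.** *In the symmetric case of Assumption 5, restrict $\mathcal F_n$ to outcomes that depend on $\boldsymbol d_{-i}$ only through $T_i$. The dependence on mediators remains arbitrary. Then both effects in (1) have minimax risk $n^{-\min\{1/2,\,1-\rho^2\}+o(1)}$.*

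The table evaluates these formulas. An entry $c$ means a minimax risk of $n^{-c+o(1)}$.

| $\rho$ | 0.4 | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 |
|---|---|---|---|---|---|---|
| Total spillover | .500 | .500 | .500 | .500 | .500 | .500 |
| Mediated, mapping correctly specified | .500 | .500 | .500 | .500 | .360 | .190 |
| Mediated, best coupling | .500 | .451 | .362 | .274 | .186 | .096 |
| Mediated, independent coupling | 0 | 0 | 0 | 0 | 0 | 0 |

For $\rho^2>1/5$, declining to assume that the mapping is correct costs a power of $n$, whichever coupling is used.

## 6 Conclusion

When an exposure mapping only defines the estimand, the coupling of the two worlds determines whether mediation can be estimated. A suitable coupling gives weights whose moments do not grow with the degree, up to an exact limit set by the strength of the treatment–mediator link.

The results assume known, independent assignment and mediators that respond only to own treatment. They give risk bounds and exponents, not limiting distributions. The coupling in Theorem 2 may be expensive to compute, and we have proved monotonicity only in the setting of Theorem 3. Whether every monotone exposure mapping admits a monotone coupling with the same bound remains open.

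## Appendix A. A Rényi Convex Distance Inequality

Throughout, $1<\alpha\le2$ and $\alpha'=\alpha/(\alpha-1)$. Let $L^{(\kappa)}$ equal $1+\kappa$ with probability $1/(1+\kappa)$, and zero otherwise. It has mean one and variance $\kappa$.

**Lemma 1.** *If $L\ge0$, $\mathrm EL=1$ and $\mathrm{Var}\,L\le\kappa$, then $\mathrm E(\sigma+\tau L)^\alpha\le\mathrm E(\sigma+\tau L^{(\kappa)})^\alpha$ for all $\sigma,\tau\ge0$.*

*Proof.* Assume $\tau>0$. Let $Q$ be the quadratic that agrees with $\phi(z)=(\sigma+\tau z)^\alpha$ at $0$, and to first order at $1+\kappa$. The interpolation remainder is $\phi'''(z')z(z-1-\kappa)^2/6$ for some $z'>0$. It is nonpositive for $z\ge0$. The leading coefficient of $Q$ is nonnegative because $\phi$ is convex. Hence $\mathrm E\phi(L)\le\mathrm EQ(L)\le\mathrm EQ(L^{(\kappa)})=\mathrm E\phi(L^{(\kappa)})$. ∎

**Lemma 2.** *Let $0<p<1$, $\bar p=1-p$ and $\kappa=\lambda/\bar p$. Let $a,b>0$ satisfy $(\alpha-1)\lambda(a+b)\le1$ and $pb\le\alpha'$. For each $u\in[0,1]$ there are $\sigma,\tau\ge0$ with $\|\sigma+\tau L^{(\kappa)}\|_\alpha=1$ and*
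$$
p(\sigma u+\tau)^{-a}+\bar p\le(pu^b+\bar p)^{-a/b}. \tag{5}
$$

*Proof.* Put $w=\kappa/(1+\kappa)$ and $\bar w=1-w$. First suppose $u\ge\bar w$, and write $u=\bar w+wv$ with $v\in[0,1]$. Define $R,\sigma,\tau$ by
$$
R=(\bar w+wv^{\alpha'})^{1/\alpha'},\qquad \sigma=(v/R)^{\alpha'-1},\qquad \sigma+\tau/\bar w=R^{1-\alpha'}.
$$
Then $\sigma,\tau\ge0$, $\|\sigma+\tau L^{(\kappa)}\|_\alpha=1$ and $\sigma u+\tau=R$. We must show that
$$
F(v)=a^{-1}\log(pR^{-a}+\bar p)+b^{-1}\log(pu^b+\bar p)\le0 .
$$
Since $F(1)=0$, it suffices to show $F'\ge0$ on $(0,1)$. By differentiation, this is equivalent to
$$
1+\frac{\bar w(v^{1-\alpha'}-1)}u\ \ge\ \frac{p+\bar pu^{-b}}{p+\bar pR^a}. \tag{6}
$$

Set $z=\log(1/u)$ and $c=(\alpha'-1)/\kappa$, so that $c\ge\bar p(a+b)$. Let $\psi(x)=(e^x-1)/x=\int_0^1e^{sx}ds$. This function is increasing and satisfies $e^z\psi(x)\ge\psi(z+x)$.

The AM–GM inequality gives $u\ge v^w$. Also $(\alpha'-1)/w=\alpha'-1+c$ and $\bar w(\alpha'-1)/w=c$. The left side of (6) is therefore at least
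$$
1+cz\,e^z\psi\big((\alpha'-1+c)z\big)\ge1+cz\,\psi\big((\alpha'+c)z\big).
$$
Next, $R\ge u$, so $p+\bar pR^a\ge u^{\bar pa}$ by AM–GM. The right side of (6) is therefore at most
$$
pe^{\bar paz}+\bar pe^{(b+\bar pa)z}\le1+\bar p(a+b)z\,\psi\big((b+\bar pa)z\big).
$$
Finally, $b+\bar pa=pb+\bar p(a+b)\le\alpha'+c$. This proves (6).

For $u<\bar w$, use the pair constructed at $u=\bar w$, which has $\sigma=0$. Decreasing $u$ leaves the left side of (5) unchanged and increases the right side. ∎

Now let $P=\bigotimes_{j\le k}p_j$ on $\{0,1\}^k$. For each $x$, take independent $L_j\sim L^{(\kappa_j)}$ with $\kappa_j=\lambda/p_j(1-x_j)$. For a nonnegative measure $\xi$ and a nonempty set $\mathcal B$, define
$$
Z_{x,y}=\prod_{j:\,y_j\ne x_j}L_j,\qquad
\|\xi\|_x=\Big\|\sum_y\xi(y)Z_{x,y}\Big\|_\alpha,\qquad
\Lambda_{\mathcal B}(x)=\min_\xi\|\xi\|_x,
$$
where the minimum is over probability measures on $\mathcal B$.

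**Lemma 3.** *If $a,b>0$, $(\alpha-1)\lambda(a+b)\le1$ and $b\max_{j,e}p_j(e)\le\alpha'$, then*
$$
\|\Lambda_{\mathcal B}\|_{L^a(P)}\le P(\mathcal B)^{-1/b}.
$$

For comparison, let $F,F'$ be the sets on which two independent draws from $\xi$ differ from $x$. Talagrand's squared convex distance is $\min_\xi\mathrm E|F\cap F'|$. At $\alpha=2$, our distance satisfies $\Lambda_{\mathcal B}^2=\min_\xi\mathrm E\prod_{j\in F\cap F'}(1+\kappa_j)$.

*Proof.* Let $c_{\mathcal B}=1/\Lambda_{\mathcal B}$, with $c_\emptyset=0$. Thus $c_{\mathcal B}(x)$ is the largest mass of a nonnegative measure $\xi$ on $\mathcal B$ with $\|\xi\|_x\le1$. Write $\|c\|_{-a}=(\int c^{-a}dP)^{-1/a}$. We prove $\|c_{\mathcal B}\|_{-a}\ge P(\mathcal B)^{1/b}$ by induction on $k$. The case $k=0$ is immediate.

Let $\mathcal B_0,\mathcal B_1$ be the sections of $\mathcal B$ in the last coordinate. Fix $x=(x',e)$, and let $\xi_0,\xi_1$ attain $c_{\mathcal B_0}(x')$ and $c_{\mathcal B_1}(x')$. Take $\sigma,\tau\ge0$ with $\|\sigma+\tau L_k\|_\alpha\le1$, and set
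$$
\xi=\sigma\,\xi_e\otimes\delta_e+\tau\,\xi_{1-e}\otimes\delta_{1-e}.
$$
Minkowski's inequality, applied conditionally on $L_k$, gives $\|\xi\|_x\le1$. Hence
$$
c_{\mathcal B}(x',e)\ge\sigma c_{\mathcal B_e}(x')+\tau c_{\mathcal B_{1-e}}(x').
$$
Let $u_e$ be the $(k-1)$-dimensional measure of $\mathcal B_e$ raised to the power $1/b$. The reverse Minkowski inequality and the induction hypothesis give
$$
\|c_{\mathcal B}(\cdot,e)\|_{-a}\ge\sigma u_e+\tau u_{1-e}.
$$

Choose $e$ so that $u=u_e/u_{1-e}\le1$, and put $p=p_k(e)$. On the section $e$, use the pair from Lemma 2. On the other section, use $(\sigma,\tau)=(1,0)$. Then
$$
\int c_{\mathcal B}^{-a}dP\le u_{1-e}^{-a}\{p(\sigma u+\tau)^{-a}+\bar p\}\le(pu_e^b+\bar pu_{1-e}^b)^{-a/b}=P(\mathcal B)^{-a/b}.\qquad∎
$$

## Appendix B. Proofs

### B.1 Proof of Theorem 1

Under a local coupling, the treatments and mediators on $N_i$ that enter the counterfactual outcome have law
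$$
Q_i(x,m)=\sum_y\Gamma_i(x,y)\prod_{j\in N_i}q_j(m_j\mid y_j). \tag{7}
$$
By Assumption 1, the remaining arguments of $f_n$ are independent of these and have their observed law given $D_i=d$. The $i$th term of $\theta_\Gamma$ is thus the $Q_i$-mean of
$$
\bar f_i(x,m)=\mathrm E(Y_i\mid D_i=d,\boldsymbol D_{N_i}=x,\boldsymbol M_{N_i}=m).
$$
Dividing (7) by the observed probability of $(x,m)$ gives $W_i$. ∎

### B.2 Proof of Theorem 2

Let $\mathcal A,\mathcal B\subset\{0,1\}^{N_i}$ be the two exposure events, with conditional laws $P_{\mathcal A},P_{\mathcal B}$. Define
$$
J(\Gamma)^\alpha=\sum_xP_{\mathcal A}(x)\,\|\Gamma(\cdot\mid x)\|_x^\alpha .
$$
Given $\boldsymbol D_{N_i}=x$, the $\ell_j$ are independent with mean one. The sum in (3) is affine in each of them, with nonnegative coefficients. Applying Lemma 1 to one coordinate at a time gives
$$
\mathrm EW_i^\alpha\le\pi^{1-\alpha}J(\Gamma)^\alpha. \tag{8}
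$$
We choose $\Gamma$ to minimize the convex function $J$.

**Step 1: Duality.** By duality of norms,
$$
J(\Gamma)=\max_\phi\sum_{x,y}\Gamma(x,y)\,\mathrm E(\phi_xZ_{x,y}),
$$
over nonnegative random variables $\phi_x$ with $\sum_xP_{\mathcal A}(x)\mathrm E\phi_x^{\alpha'}\le1$. The objective is bilinear, and both feasible sets are compact, convex and finite dimensional. Exchange the minimum and maximum, and apply linear programming duality to the inner transport problem. This yields a feasible $\phi$ and functions $f$ on $\mathcal A$ and $g$ on $\mathcal B$ such that
$$
\min_\Gamma J(\Gamma)=\int g\,dP_{\mathcal B}-\int f\,dP_{\mathcal A},\qquad g(y)-f(x)\le\mathrm E(\phi_xZ_{x,y}). \tag{9}
$$

**Step 2: Comparison of quantiles.** Let $f_s$ and $g_s$ be the $s$-quantiles of $f$ under $P_{\mathcal A}$ and of $g$ under $P_{\mathcal B}$. The sets $\mathcal A_s=\{f\le f_s\}$ and $\mathcal B_s=\{g\ge g_s\}$ satisfy $P_{\mathcal A}(\mathcal A_s)\ge s$ and $P(\mathcal B_s)\ge\pi(1-s)$.

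For $x\in\mathcal A_s$, average the inequality in (9) over the measure attaining $\Lambda_{\mathcal B_s}(x)$. Hölder's inequality gives
$$
(g_s-f_s)_+\mathbf 1_{\mathcal A_s}(x)\le\|\phi_x\|_{\alpha'}\Lambda_{\mathcal B_s}(x).
$$
Take the $L^c(P_{\mathcal A})$ quasi-norm with $1/c=1/\alpha'+1/a$, and apply Hölder's inequality again. For any $(a,b)$ allowed in Lemma 3,
$$
(g_s-f_s)_+\le\pi^{-1/a-1/b}\,s^{-1/\alpha'-1/a}\,(1-s)^{-1/b}. \tag{10}
$$

**Step 3: Integration.** By (4), there is $\epsilon\in(0,1]$ with $(\alpha-1)\lambda(\alpha+2\epsilon)\le1$. Use $(a,b)=(\alpha+\epsilon,\epsilon)$ for $s\le1/2$ and $(a,b)=(\epsilon,1+\epsilon)$ for $s>1/2$. Both pairs are allowed, since $b\le2\le\alpha'$. The singularities in (10) are integrable because $1/\alpha'+1/(\alpha+\epsilon)<1$ and $1/(1+\epsilon)<1$. Therefore
$$
\min_\Gamma J(\Gamma)=\int_0^1(g_s-f_s)\,ds\le C(\alpha,\lambda)\,\pi^{-1-1/\epsilon}.
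$$
Together with (8), this proves the theorem. ∎

### B.3 Proof of Theorem 3

Only treated coordinates are changed, so (8) needs only the stated bound on $\chi_j^2(1)$. Write $|x|=\sum_jx_j$.

Fix counts $v\le u$, a vector $x$ with $|x|\ge u$, and a set $I$ of $u$ treated coordinates of $x$. Let $G_{u,v}$ be the average of $\prod_{j\in F}L_j$ over the subsets $F\subset I$ of size $u-v$. It is a nondecreasing function of the number of positive $L_j$ in $I$.

Any $y$ with $|y|\le v$ differs from $x$ in at least $u-v$ coordinates of $I$. Weighting by $Z_{x,y}$ forces the changed $L_j$ to be positive and preserves the law of the others. By monotonicity and symmetry,
$$
\mathrm E(G_{u,v}^{\alpha-1}Z_{x,y})\ge\mathrm E\,G_{u,v}^\alpha .
$$
Averaging over $y$ and applying Hölder's inequality gives $\Lambda_{\{|y|\le v\}}(x)\ge\|G_{u,v}\|_\alpha$. Lemma 3 now yields
$$
\|G_{u,v}\|_\alpha\le P(|x|\ge u)^{-1/a}P(|x|\le v)^{-1/b}.
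$$
At the quantiles $u(s),v(s)$, the right side is at most $\{\pi(1-s)\}^{-1/a}(\pi s)^{-1/b}$. By Jensen's inequality,
$$
J(\Gamma)^\alpha\le\int_0^1\|G_{u(s),v(s)}\|_\alpha^\alpha\,ds .
$$
Choose $\epsilon>0$ with $(\alpha-1)\lambda(\alpha+2\epsilon)\le1$ and $(\alpha+\epsilon)\max\{p,1-p\}\le\alpha'$. Use $(a,b)=(\epsilon,\alpha+\epsilon)$ for $s\le1/2$ and $(\alpha+\epsilon,\epsilon)$ otherwise. The integral is then bounded in terms of $(\alpha,\lambda,p,\pi)$. ∎

### B.4 Proof of Theorem 4

Put $H=\delta_n^{-1/\alpha}$, $B_i=\min\{\widetilde W_i,H\}$ and $\epsilon_n=H\delta_n=H^{1-\alpha}$. Note that $\sqrt{\delta_n}\le\epsilon_n\le1$.

Let $P_i,\widetilde P_i$ be the laws of $(\boldsymbol D_{N_i},\boldsymbol M_{N_i})$ under $q,\widetilde q$. Squared Hellinger distance is subadditive over products, so $\|P_i^{1/2}-\widetilde P_i^{1/2}\|_2\le\eta_n$. Since $\widetilde{\mathrm E}B_i^2\le C_0H^{2-\alpha}=C_0H^2\delta_n$, the triangle inequality gives
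$$
(\mathrm EB_i^2)^{1/2}\le(\widetilde{\mathrm E}B_i^2)^{1/2}+H\eta_n\le2H\sqrt{C_0\delta_n}. \tag{11}
$$
For any function $f(x,m)$ with values in $[0,1]$,
$$
|\mathrm EB_if-\widetilde{\mathrm E}B_if|\le3C_0\epsilon_n,\qquad
|\widetilde{\mathrm E}(B_i-\widetilde W_i)f|\le C_0\epsilon_n,\qquad
|\widetilde{\mathrm E}\widetilde W_if-\mathrm EW_if|\le\eta_n .
$$
The first bound follows by factoring $P_i-\widetilde P_i$ as a difference of squares and using Cauchy–Schwarz with (11). The second follows from the moment condition. The third follows from (7), since total variation is bounded by Hellinger distance for each $y$.

Taking $f=\bar f_i$ bounds the bias by $C\epsilon_n$. Taking $f=1$ gives $\mathrm EB_i\le C$. Hence replacing $Y_i$ by $Y_i^{(r)}$ changes the centered estimator by at most $C\gamma_n(r)$ in mean absolute value. After this replacement, summands more than $2r$ apart are independent. By (11), their average has variance at most $\delta_n\max_i\mathrm EB_i^2/\pi\le C\epsilon_n^2$. ∎

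### B.5 Proof of Theorem 5

We use two standard facts. First, suppose that $\Sigma$ is a sum of independent, centered, uniformly bounded variables with variance $\sigma^2$. If $z\to\infty$ and $z=o(\sigma)$, Kolmogorov's exponential bounds (Petrov, 1995, Chapter 7) give
$$
\log\mathrm P(\Sigma\ge z\sigma)=-(1+o(1))z^2/2. \tag{12}
$$
Second, suppose that two models have parameter gap $\Delta$ and data laws at total variation distance $\tau$. Le Cam's bound states that the minimax risk is at least $\Delta(1-\tau)/2$.

**Step 1: A shift common to all couplings.** Drop the index $i$, put $\ell(m)=q(m\mid0)/q(m\mid1)$, and define
$$
U=\frac{\sum_j(x_j-p)}{\sqrt{kp(1-p)}},\qquad V=\frac{\sum_jx_j\{\ell(m_j)-1\}}{\sqrt{kp\,\chi^2(1)}} .
$$
Under the observed law, $U$ and $V$ are centered and uncorrelated, with unit variances.

Under any coupling, condition on $(x,y)$ with $U(x)\ge u\ge0$. Since $|y|<pk$, at least $f=\lceil u\sqrt{kp(1-p)}\rceil$ treated neighbors receive mediators from $q(\cdot\mid0)$. The law of $\ell$ under $q(\cdot\mid0)$ is the size-biased version of its law under $q(\cdot\mid1)$. It is therefore stochastically larger, with mean $1+\chi^2(1)$.

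Consequently $V$ stochastically dominates the corresponding sum $V^{(u)}$ with exactly $f$ such neighbors. When $U(x)=o(\sqrt k)$,
$$
\mathrm EV^{(u)}\ge\sqrt\lambda\,u,\qquad\mathrm{Var}\,V^{(u)}=1+o(1). \tag{13}
$$

**Step 2: Part (i).** Sufficiency is Theorem 3. For necessity, let $w_x$ be the sum in (3) at a point with $U(x)=u\ge0$. Put $\phi_u(v)=\min\{e^{(\alpha-1)\sqrt\lambda uv},H\}$, and let $\zeta$ be standard normal. Conditionally on $x$, Hölder's inequality, Step 1 and the Berry–Esseen theorem give
$$
\|w_x\|_\alpha\ge\frac{\mathrm E\,w_x\phi_u(V)}{\|\phi_u(V)\|_{\alpha'}}
\ge\frac{\mathrm E\phi_u(\zeta+\sqrt\lambda u)}{\|\phi_u(\zeta)\|_{\alpha'}}-o(1).
$$
For fixed $H$, this is uniform over couplings and bounded $u$. As $H\to\infty$, the last ratio tends to $\exp\{(\alpha-1)\lambda u^2/2\}$. The central limit theorem for $U$ and Fatou's lemma give
$$
\liminf_{k\to\infty}\min_\Gamma\mathrm EW^\alpha\ge\mathrm E\big[\mathbf 1\{\zeta\ge0\}e^{\alpha(\alpha-1)\lambda\zeta^2/2}\big].
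$$
This is infinite when (4) fails.

**Step 3: The exponent $\beta$.** Fix $\epsilon>0$ with $\beta(1+\epsilon)<1$, and set
$$
z^2=\frac{2(1+\epsilon)\log n}{1+\beta},\qquad E_i=\{U_i\ge\sqrt\beta z,\ V_i\ge z\}.
$$
Assumption 5 ensures $z=o(\sqrt{k_i})$ uniformly in $i$. Applying (12) to $\sqrt\beta U_i+V_i$ gives $\mathrm P(E_i)\le n^{-1-\epsilon+o(1)}$.

Under the cross-world law $Q_i$, the event $\sqrt\beta z\le U_i\le2\sqrt\beta z$ has probability at least $\exp\{-(\beta+o(1))z^2/2\}$. On this event, (13) supplies a mean shift of at least $\sqrt{\lambda\beta}\,z=(1-\beta)z$. A further deviation of $\beta z$ is enough to reach $E_i$. By (12),
$$
Q_i(E_i)\ge\exp\{-(\beta+\beta^2+o(1))z^2/2\}=n^{-\beta(1+\epsilon)+o(1)},
$$
uniformly over couplings.

Compare the outcome models $Y_i\equiv0$ and $Y_i(\boldsymbol d,\boldsymbol m)=\mathbf 1_{E_i}$. By a union bound, their data agree with probability tending to one. In the second model, $\bar Y(0)=0$, $\bar Y(1)=O(n^{-1})$ and $\theta_\Gamma\ge n^{-\beta(1+\epsilon)+o(1)}$. Le Cam's bound applies to both effects. Now let $\epsilon\downarrow0$.

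**Step 4: The exponent $1/2$.** Compare $Y_i=\mathbf 1\{\varepsilon_i\le1/2\}$ with $Y_i=\mathbf 1\{\varepsilon_i\le1/2+I_i/(4\sqrt n)\}$, where $I_i$ is an indicator depending on $(x,m)$. The Kullback–Leibler divergence is at most $1/4$, so the total variation distance is below $1/2$.

For the direct effect and the total effect, take $I_i=T_i$. For the indirect effect, take $I_i=\mathbf 1\{S_i\ge0\}$, where $S_i$ is the standardized sum of the neighbors' mediators. Since $D_j$ and $M_j$ are correlated, the bivariate central limit theorem shows that
$$
\mathrm P(S_i\ge0\mid T_i=1)-\mathrm P(S_i\ge0\mid T_i=0) \tag{14}
$$
has a nonzero limit. Each parameter gap is therefore of order $n^{-1/2}$.

**Step 5: Attainment.** Apply Theorems 3 and 4 with $r=1$ and $\widetilde q=q$. Here $\gamma_n(1)=0$ and $\delta_n=n^{-1+o(1)}$. Let $1-1/\alpha$ increase to $\min\{1/2,\beta\}$. ∎

### B.6 Proof of Theorem 6

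Let $c=|\mathrm{Cov}(D_j,M_j)|>0$ and
$$
E_i=\Big\{\Big|k_i^{-1}\sum_{j\in N_i}x_jm_j-p\,\mathrm EM_j\Big|\le c/2\Big\}.
$$
By Hoeffding's inequality, $\mathrm P(E_i)\le e^{-c^2k_i/2}$. Hence, with probability tending to one, no $E_i$ occurs in the data.

Under the independent coupling of any two exposure levels, $(x,m)$ has density at most $\pi^{-2}$ with respect to the product of its observed marginals. Under that coupling, $E_i$ therefore has probability at least $1-2\pi^{-2}e^{-c^2k_i/2}$.

For $Y_i=\mathbf 1_{E_i}T_i$, the two effects in (2) tend to one and zero, while the total effect tends to zero. For $Y_i=\mathbf 1_{E_i}\mathbf 1\{S_i\ge0\}$, the indirect effect tends to the nonzero limit of (14). Comparing each model with $Y_i\equiv0$ proves the risk bounds. ∎

### B.7 Proof of Theorem 7

Let $e_t(m)=\mathrm P(T_i=t\mid\boldsymbol M_{N_i}=m)$. Now $\bar f_i(x,m)$ is constant in $x$ on $\{T_i=1\}$. By Bayes' rule, the identity in Theorem 1 also holds with the mean-one weight
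$$
W_i'=\frac{\mathbf 1\{T_i=1\}\,e_0(\boldsymbol M_{N_i})}{\mathrm P(T_i=0)\,e_1(\boldsymbol M_{N_i})}.
$$

Borell's (1982) reverse hypercontractive inequality, as stated in Mossel et al. (2006), applies to this pair of $\rho$-correlated uniform vectors. It gives
$$
\|\mathrm E\{f(\boldsymbol D_{N_i})\mid\boldsymbol M_{N_i}\}\|_a\ge\|f\|_b
$$
for $f\ge0$, $a\le b<1$ and $\rho^2\le(1-b)/(1-a)$. For $\alpha\rho^2<1$, take $a=1-\alpha$, $b=1-\alpha\rho^2$ and $f=\mathbf 1\{T_i=1\}$. Then
$$
\mathrm E(W_i')^\alpha\le\pi^{-\alpha}\mathrm E\,e_1^{1-\alpha}\le\pi^{-\alpha-(\alpha-1)/(1-\alpha\rho^2)}.
$$
With $q$ known, the proof of Theorem 4 uses only locality, unbiasedness and the moment bound. It gives the stated upper rate.

For the lower bound, put $z^2=2(1+\epsilon)(1-\rho^2)\log n$ and $E_i=\{T_i=1,\ S_i\le-z\}$. On $E_i$ we have $\rho U_i-S_i\ge z$, and this variable has variance $1-\rho^2$. By (12), $\mathrm P(E_i)\le n^{-1-\epsilon+o(1)}$, whereas
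$$
Q_i(E_i)=\mathrm P(S_i\le-z\mid T_i=0)\ge\mathrm P(S_i\le-z)-\mathrm P(E_i)=n^{-(1+\epsilon)(1-\rho^2)+o(1)}.
$$
Conclude as in Steps 3 and 4 of Section B.5. All outcome models used here depend on $\boldsymbol d_{-i}$ only through $T_i$. ∎

## References

Borell, C. (1982). Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift* 180, 225–234.

D'Amour, A., Ding, P., Feller, A., Lei, L. and Sekhon, J. (2021). Overlap in observational studies with high-dimensional covariates. *Journal of Econometrics* 221, 644–654.

Dembo, A. (1997). Information inequalities and concentration of measure. *Annals of Probability* 25, 927–939.

Díaz, I. and Hejazi, N. S. (2020). Causal mediation analysis for stochastic interventions. *Journal of the Royal Statistical Society B* 82, 661–683.

Gillott, B. (2026). A generalisation of the concentration-of-measure phenomenon with applications to intersection problems. arXiv:2606.30351.

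Gozlan, N., Roberto, C., Samson, P.-M. and Tetali, P. (2017). Kantorovich duality for general transport costs and applications. *Journal of Functional Analysis* 273, 3327–3405.

He, Y. and Tchetgen Tchetgen, E. J. (2026). A general exposure-mapping-agnostic framework for causal inference under interference. arXiv:2607.04644.

Kandiros, V., Harshaw, C. and Sävje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.

Kundu, R. and Song, P. X. K. (2024). Network structural equation models for causal mediation and spillover effects. arXiv:2412.05397.

Leung, M. P. (2022). Causal inference under approximate neighborhood interference. *Econometrica* 90, 267–293.

Leung, M. P. (2024). Identifying treatment and spillover effects using exposure contrasts. arXiv:2403.08183.

Levis, A. W., Kennedy, E. H., McClean, A., Balakrishnan, S. and Wasserman, L. (2024). Stochastic interventions, sensitivity analysis, and optimal transport. arXiv:2411.14285.

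Marton, K. (1996). A measure concentration inequality for contracting Markov chains. *Geometric and Functional Analysis* 6, 556–571.

Mossel, E., O'Donnell, R., Regev, O., Steif, J. and Sudakov, B. (2006). Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality. *Israel Journal of Mathematics* 154, 299–336.

Pearl, J. (2001). Direct and indirect effects. *Proceedings of the Seventeenth Conference on Uncertainty in Artificial Intelligence*, 411–420.

Petrov, V. V. (1995). *Limit Theorems of Probability Theory*. Oxford University Press.

Robins, J. M. and Greenland, S. (1992). Identifiability and exchangeability for direct and indirect effects. *Epidemiology* 3, 143–155.

Sävje, F. (2024). Causal inference with misspecified exposure mappings: separating definitions and assumptions. *Biometrika* 111, 1–15.

Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS* 81, 73–205.

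VanderWeele, T. J., Hong, G., Jones, S. M. and Brown, J. L. (2013). Mediation and spillover effects in group-randomized trials. *Journal of the American Statistical Association* 108, 469–482.

Wu, P. and Xiao, Z. (2026). Causal mediation analysis for network data with graph neural network. arXiv:2608.13274.
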